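# Condensation and Memorization in the Generalized Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing Shannon information by another correlation measure has been proposed as a route to approximate solutions of the information bottleneck (IB) problem, on the evidence of linear encoders of Gaussian variables. Here we optimize over all encoders and find a critical dimension. Consider Gaussian variables with $n$ informative modes, Rényi information of order $0<q<1$, and any nontrivial compression budget. We prove that an optimal encoder transmits these modes without error with positive probability if and only if $n>2/(1-q)$. Above this dimension every optimal encoder extracts infinite Shannon information, however tight the budget, and stores extreme inputs exactly with probability tending to one. Strictly below it, the extracted Shannon information is finite. Jensen–Shannon information has critical dimension two, and the continuous part of its optimal posteriors follows the Bose–Einstein distribution. Finally, for Gaussian and smooth compactly supported sources and any bounded, smooth, strictly convex $f$-divergence, one integral test decides whether exact transmission never occurs or takes over at large budgets.

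## I. Information Bottleneck

A good representation keeps what matters for a task and forgets the rest. The information bottleneck (IB) method [1] makes this idea precise. It seeks a stochastic encoding $T$ of data $X$ that predicts a target $Y$ while extracting few bits,

$$
\min\nolimits_{P_{T|X}}\; I(T;X)-\beta I(T;Y).\tag{1}
$$

For jointly Gaussian variables, a noisy linear projection solves this problem [2,3]. Few other cases are solvable, which has motivated versions of Eq (1) based on other correlation measures [4–6]. Such measures also appear in practice; Jensen–Shannon objectives, for example, are a common substitute for mutual information in representation learning [7].

Ngampruetikorn and Schwab [8] analyzed the Rényi and Jeffreys versions of the Gaussian IB problem within the family of noisy linear encoders. Their solutions lie very close to the Shannon frontier, and they suggested that a generalized IB problem could serve as a surrogate for the original one. A flexible learner, however, is not confined to linear maps, and linear encoders are known to be suboptimal in the Shannon IB for stable variables [9]. To assess the surrogate we need to know what its true optimizers look like.

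In this work we show that the answer depends sharply on dimension. For Gaussian variables with more than $2/(1-q)$ informative modes, every optimal encoder for Rényi order $0<q<1$ *memorizes*: with positive probability, the informative part of $X$ can be recovered from $T$ exactly. This holds at every nontrivial budget and for every nondegenerate correlation spectrum, and it makes the Shannon loss in Eq (1) infinite. With at most $2/(1-q)$ modes, no optimal encoder memorizes. We obtain these results for a class of divergences that includes Jensen–Shannon.

The threshold has relatives in other fields. An ideal Bose gas condenses above two dimensions [10], and $q=1-2/n$ marks the appearance of point masses in fast diffusion with a quadratic potential [11, App. A]; see Ref [12] for an interacting model. Singular components can also occur in $f$-divergence regularized transport [13]. In those problems the potential, interaction or marginals are prescribed. In the IB the encoder generates its own potential and the law of $T$ is free. A discrete $T$ would avoid singularities in any dimension, so we must show that the optimizer never takes this way out.

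Our proofs use the convex-envelope view of bottleneck problems [5,14] and an iteration over level sets in the style of De Giorgi. In low dimensions we borrow the exchange argument and Minty's change of variables from optimal transport [15].

## II. Bounded Correlation Measures

We measure dependence by

$$
\Omega(X;Y)=D_f(P_{XY}\,\|\,P_X\otimes P_Y).
$$

Throughout, $f$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $f''>0$, $f(1)=0$ and $f'(\infty)<\infty$. We call such a divergence *bounded*, and define

$$
s(u)=f'(\infty)-f'(u),\qquad g(u)=\int_0^u s(v)\,dv.\tag{2}
$$

The function $g$ is increasing and strictly concave, with $us(u)\le g(u)$. We set $s(\infty)=0$ and $s(0)=s(0^+)$. If $p$ is the density of the absolutely continuous part of $P$ with respect to $P'$, then

$$
D_f(P\,\|\,P')=g(1)-\int g(p)\,dP'.\tag{3}
$$

We say that $f$ is *regular of index* $\alpha>0$ if $uf''(u)$ is nonincreasing on $(0,\infty)$ and lies between two positive multiples of $u^{-\alpha}$ for $u\ge1$. In that case $s(u)$ obeys bounds of the same form. There are two main examples.

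- **Rényi information** $I_q$ of order $0<q<1$, as defined in Ref [8], corresponds to $g(u)=u^q$ and $\alpha=1-q$. Here $\Omega=1-e^{-(1-q)I_q}$ is an increasing function of $I_q$.
- **Jensen–Shannon information** corresponds to the Bose entropy $g(u)=\frac12[(1+u)\ln(1+u)-u\ln u]$. Here $s(u)=\frac12\ln(1+1/u)$ and $\alpha=1$.

The other measures of Ref [8], Jeffreys information $J$ and $I_q$ with $q\ge1$, cannot memorize at a finite budget because $I\le2J$ and $I\le I_q$.

### A. Gaussian variables

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_{X|Y}\Sigma_X^{-1}$ that are smaller than one. We assume that $n\ge1$ and that all $\lambda_i>0$. We discard the uninformative directions; by data processing, an optimal encoder of the full vector is also an optimal encoder of the $n$ informative modes. In canonical coordinates,

$$
X\sim N(0,I_n),\qquad Y\mid X\sim N(\rho X,\Lambda),\tag{4}
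$$

where $\Lambda=\operatorname{diag}(\lambda_i)$ and $\rho=(I_n-\Lambda)^{1/2}$. We write $k(x,y)$ for the density of $P_{Y|X=x}$ with respect to $P_Y$. It is positive, symmetric in $x$ and $y$, and satisfies

$$
\sup\nolimits_x k(x,y)=|\Lambda|^{-1/2}e^{|y|^2/2}.\tag{5}
$$

It tends to zero when one argument goes to infinity and the other stays bounded.

### B. Smooth sources

We call a source *smooth* if $X$ has a bounded density on a compact convex set $\mathcal X\subset\mathbb R^n$ and its kernel $k$ has the following properties on $\mathcal X$. It is bounded above and away from zero, it is $C^2$ in $x$ with uniformly bounded derivatives, and for some $c>0$,

$$
\int[k(x,y)-k(x',y)]^2\,dP_Y(y)\ge c|x-x'|^2.\tag{6}
$$

An example is classification with $n+1$ labels, where $X$ is the vector of class probabilities and has a bounded density on a compact convex subset of the open simplex.

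## III. Condensed Representations

An encoder is any Markov kernel from $X$ to a standard Borel space. We call it *optimal at budget* $R$ if it attains

$$
F(R)=\sup\{\Omega(T;Y):\ \Omega(T;X)\le R\}.\tag{7}
$$

A budget is *nontrivial* if $0<R<g(1)=\Omega(X;X)$. For Rényi information this covers every positive finite bound on $I_q(T;X)$. In particular, any global minimizer of the loss $I_q(T;X)-\beta I_q(T;Y)$ of Ref [8] that is not independent of $X$ is optimal at a nontrivial budget.

We measure memorization by the best probability of exact recovery over all decoders,

$$
\omega(T)=\sup\nolimits_{\hat x}\ \mathbb P[\hat x(T)=X].
$$

If $\omega(T)>0$, then $P_{TX}$ has a singular part with respect to $P_T\otimes P_X$, and so $I(T;X)=\infty$.

**Theorem 1 (critical dimension).** *Let the source be Gaussian, let $f$ be regular of index $\alpha$, and let $R$ be any nontrivial budget. Optimal encoders exist, and all of them have the following properties.*

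*(a) If $n>2/\alpha$, then $\omega(T)>0$ and $I(T;X)=\infty$. Moreover, $I(T_j;X)\to\infty$ along every sequence of encoders with $\Omega(T_j;X)\le R$ and $\Omega(T_j;Y)\to F(R)$.*

*(b) If $n\le2/\alpha$, then $\omega(T)=0$. If $n<2/\alpha$, then $I(T;X)<\infty$.*

For Rényi information we can also say which inputs are stored. Define

$$
U(x)=\frac{q(1-q)}2\sum_i\frac{(1-\lambda_i)x_i^2}{q+(1-q)\lambda_i}.\tag{8}
$$

Up to an additive constant and a positive factor, this is the Rényi divergence of $P_{Y|X=x}$ from $P_Y$.

**Theorem 2 (outliers are stored exactly).** *Consider the Gaussian source with Rényi order $0<q<1$ and $n>2/(1-q)$. Every optimal encoder at a nontrivial budget has a decoder $\hat x$ such that*

$$
\lim_{L\to\infty}\mathbb P[\hat x(T)=X\mid U(X)>L]=1.
$$

The threshold itself requires neither Gaussian variables nor a regular $f$.

**Theorem 3 (integral test).** *Let the source be Gaussian or smooth and the divergence bounded. Optimal encoders exist at every nontrivial budget, and the singular part of almost every optimal posterior is zero or a single atom. Let*

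$$
\mathcal J=\int_1^\infty s(u)^{n/2}\,du.\tag{9}
$$

*(a) If $\mathcal J=\infty$, every optimal encoder at a nontrivial budget has $P_{TX}\ll P_T\otimes P_X$, and hence $\omega(T)=0$.*

*(b) If $\mathcal J<\infty$, then $\omega(T)\to1$ as $R\uparrow g(1)$, uniformly over optimal encoders.*

## IV. Stable Posteriors

We describe an encoder by its posteriors $\mu_t=P_{X|T=t}$. Their mean is $P_X$. Conversely, every random probability measure with mean $P_X$ is the posterior of some encoder.

For a probability measure $\mu$, let $p$ be the density of its absolutely continuous part with respect to $P_X$. We put $p=\infty$ on a $P_X$-null set that carries the singular part $\mu^s$. For an encoder, we take $p_t(x)$ jointly measurable. Define

$$
r_\mu(y)=\int k(x,y)\,d\mu(x),\qquad S_X(\mu)=\int g(p)\,dP_X,\qquad S_Y(\mu)=\int g(r_\mu)\,dP_Y .
$$

By Eq (3), $\Omega(T;X)=g(1)-\mathbb E S_X(\mu_T)$ and $\Omega(T;Y)=g(1)-\mathbb E S_Y(\mu_T)$.

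Given $\beta$, let $H=S_X-\beta S_Y$. We call $\mu$ *stable* if no refinement improves it, that is, if $\mathbb E H(\mu')\le H(\mu)$ for every random probability measure $\mu'$ with mean $\mu$. Below, $c$ and $C$ denote positive constants that may depend on the source, $f$ and $\beta$.

**Lemma 1** (Appendix A). *At a nontrivial budget $R$ an optimal encoder exists. Every optimal encoder has $\Omega(T;X)=R$ and maximizes $\mathbb E H(\mu_T)$ over all encoders for some $\beta\in(1,\infty)$. Almost all of its posteriors are stable for this $\beta$.*

The key refinement resolves one piece of a posterior into points and leaves the rest untouched. Let $\sigma\le\mu$ have mass $m>0$, draw $Z\sim\sigma/m$, and set

$$
\mu_Z=\mu-\sigma+m\delta_Z.\tag{10}
$$

This random measure has mean $\mu$. It gains relevance in proportion to the spread of $\sigma$.

**Lemma 2** (Appendix B). *For each closed ball $Q$ and each $m_0>0$ there is $\kappa>0$, independent of $\mu$ and $\beta$, such that whenever $\sigma$ is supported in $Q$ and $m\ge m_0$,*

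$$
S_Y(\mu)-\mathbb E S_Y(\mu_Z)\ge\kappa m\int|x-\mathbb EZ|^2\,d\sigma(x).\tag{11}
$$

*For a Gaussian source, regular $f$ and a unit ball centered at $x_0$, we may take $\kappa=c\,e^{-\alpha(|\rho x_0|+1)^2/2}$ for every $m_0$.*

Taking $\sigma=\mu^s|_Q$ leaves $S_X$ unchanged. Stability and Eq (11) then force $\sigma$ to be a point mass or zero. Since $Q$ is arbitrary, the singular part of a stable posterior is at most one atom. The best decoder outputs this atom, so optimal encoders satisfy $\omega(T)=\mathbb P[p_T(X)=\infty]$.

We next show that a sufficiently concentrated stable posterior must contain an atom.

**Lemma 3 (collapse).** *Suppose that $\mathcal J<\infty$ and that $\mu$ is stable for some $\beta\ge1$. Let $Q,m_0,\kappa$ be as in Lemma 2, and let $\Gamma$ bound the Lebesgue density of $P_X$ on $Q$. There is a dimensional constant $C_n$ such that if, for some $N>0$,*

$$
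\mu(Q)-\int_Q\min(p,2N)\,dP_X\ \ge\ m_0+\frac{C_n\Gamma}{(\kappa m_0)^{n/2}}\int_{N/2}^\infty s(u)^{n/2}\,du,\tag{12}
$$

*then $\mu^s(Q)\ge m_0$.*

*Proof.* Let $A(u)=P_X(Q\cap\{p>u\})$. The part of $\mu$ in $Q$ above level $v$ is $\sigma_v=\mathbf 1_Q[(p-v)_+P_X+\mu^s]$. Its mass is

$$
m(v)=\mu^s(Q)+\int_v^\infty A(u)\,du,
$$

and the left side of Eq (12) is $m(2N)$.

Suppose that $m(v)\ge m_0$, and apply Eq (10) to $\sigma_v$. This lowers $S_X$ by exactly $\int_v^\infty sA\,du$.

To bound the gain, set $\theta=1+2/n$. A subset of $Q$ with $P_X$-mass $A$ has at least half of that mass outside any ball of volume $A/2\Gamma$. Its second moment about any point is therefore at least $c_n\Gamma^{-2/n}A^\theta$. Integrating over levels $u>v$, and using stability with Eq (11), we obtain

$$
c_n\kappa m_0\Gamma^{-2/n}\int_v^\infty A^\theta\,du\le\int_v^\infty sA\,du.
$$

Put $h(u)=\Gamma[s(u)/(c_n\kappa m_0)]^{n/2}$. The inequality reads $\int_v^\infty A^\theta\le\int_v^\infty h^{\theta-1}A$. Its left side is finite, so Hölder's inequality gives $\int_v^\infty A^\theta\le\int_v^\infty h^\theta$.

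Now let $N_j=2^jN$. Both $A$ and $h$ are nonincreasing. Hence $m(N_j)\ge m_0$ implies

$$
A(N_{j+1})\le\Big[\sum_{i\ge j}2^{i-j}h(N_i)^\theta\Big]^{1/\theta}\le\sum_{i\ge j}2^{(i-j)/\theta}h(N_i).
$$

Also $m(N_{j+1})-m(N_{j+2})\le N_{j+1}A(N_{j+1})$. As long as the mass stays at least $m_0$, the total of these decrements is at most

$$
2\sum_{i\ge0}N_ih(N_i)\sum_{j\le i}2^{-(i-j)(1-1/\theta)}\le\frac{4}{1-2^{1/\theta-1}}\int_{N/2}^\infty h\,du.
$$

We choose $C_n$ so that this is the last term of Eq (12). Since $m(N_0)\ge m(N_1)\ge m_0$, induction gives $m(N_j)\ge m_0$ for all $j$. Letting $j\to\infty$ proves the lemma. ∎

*Proof of Theorem 3(b).* Fix $0<\epsilon<1/3$, a ball $Q$ with $P_X(Q^c)\le\epsilon^2$, and $m_0=1-3\epsilon$. Choose $N$ so that the last term of Eq (12) is at most $\epsilon$. These choices do not depend on the budget or the encoder.

Concavity gives $\min(u,2N)\le2Ng(u)/g(2N)$. Therefore

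$$
\mathbb E\int\min(p_T,2N)\,dP_X\le\frac{2N}{g(2N)}\,[g(1)-R],
$$

which is at most $\epsilon^2$ for $R$ near $g(1)$. By Markov's inequality, with probability at least $1-2\epsilon$ both $\mu_T(Q^c)$ and $\int\min(p_T,2N)\,dP_X$ are at most $\epsilon$. Eq (12) then holds, so $\omega(T)\ge(1-2\epsilon)(1-3\epsilon)$. ∎

## V. Condensation for Gaussian Variables

In this section the source is Gaussian, $f$ is regular with $\alpha n>2$, and $\beta>1$ is fixed. We show that an optimal encoder needs posteriors arbitrarily far out in the tails, and that only atoms are stable there.

### A. Continuous mass cannot escape

**Lemma 4.** *There is a function $\epsilon(L)\to0$ as $L\to\infty$ such that every stable $\mu$ satisfies $\int_{|x|>L}p\,dP_X\le\epsilon(L)$.*

*Proof.* Let $Q$ be the unit ball centered at $x_0$, and put $\ell=|x_0|$. We claim that $\int_Qp\,dP_X\le e^{-\ell}$ for large $\ell$, uniformly in $\mu$. We may assume that $\mu(Q)\ge e^{-\ell}$. Take

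$$
N=\frac{e^{-\ell}}{6P_X(Q)},\qquad m_0=\mu(Q)-\tfrac23e^{-\ell}\ge\tfrac13e^{-\ell}.
$$

The left side of Eq (12) is then at least $m_0+e^{-\ell}/3$.

We have $\Gamma=e^{-\ell^2/2+O(\ell)}$ and $N=e^{\ell^2/2+O(\ell)}$, and the integral in Eq (12) is at most $CN^{1-\alpha n/2}$. With $\kappa$ from Lemma 2, the last term of Eq (12) is at most

$$
\exp\Big[-\frac{\alpha n}4\big(|x_0|^2-|\rho x_0|^2\big)+O(\ell)\Big]\le\exp\Big[-\frac{\alpha n\lambda_{\min}}4\,\ell^2+O(\ell)\Big].
$$

This is below $e^{-\ell}/3$ for large $\ell$. Lemma 3 gives $\mu^s(Q)\ge m_0$, which proves the claim. Summing over a cover by unit balls centered on a lattice completes the proof. ∎

### B. Posteriors must escape

Let $b(u)=g(u)-us(u)$, with $b(0)=0$. Since $b'=uf''$, regularity makes $b$ strictly increasing and concave. Define

$$
w(x)=S_Y(\delta_x),\qquad a(\mu)=(\beta-1)\int b(r_\mu)\,dP_Y>0,
$$

and the potential

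$$
V_\mu(x)=\beta\int s(r_\mu(y))\,k(x,y)\,dP_Y(y).\tag{13}
$$

We note that $w(x)\to0$ as $|x|\to\infty$. Indeed, $g(u)\le g(\min(u,M))+us(M)$ gives $\limsup w\le s(M)$ for every $M$.

Splitting off a small part of a stable posterior as pure point masses yields the first order condition (Appendix C)

$$
s(p(x))+\beta w(x)\ge V_\mu(x)+a(\mu)\qquad\text{for $\mu$-almost every }x.\tag{14}
$$

**Lemma 5.** *Let $\mathcal F$ be a family of stable posteriors with $a(\mu)\ge a_0>0$. Let $M(L)$ be the least $M\in[0,\infty]$ such that $\mu\le MP_X$ on $\{|x|>L\}$ for all $\mu\in\mathcal F$. Then $M(L)\to0$ as $L\to\infty$.*

*Proof.* For large $|x|$, Eq (14) gives $s(p)\ge a_0/2$, so $M(L)$ is finite for large $L$. It decreases to a limit $M_\infty$. Suppose that $M_\infty>0$.

For a fixed large $L$, every $\mu\in\mathcal F$ obeys

$$
r_\mu(y)\le M(L)+\max_{|x|\le L}k(x,y),
$$

and the last term vanishes as $|y|\to\infty$. Since $\rho$ is invertible, $P_{Y|X=x}$ escapes to infinity with $x$. Hence

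$$
\liminf_{|x|\to\infty}\ \inf_{\mu\in\mathcal F}V_\mu(x)\ge\beta s(M(L)).
$$

Eq (14) now gives $s(M(L'))\ge\beta s(M(L))$ for all large $L'$. Letting $L'\to\infty$ and then $L\to\infty$, we find $s(M_\infty)\ge\beta s(M_\infty)$. This contradicts $\beta>1$. ∎

*Proof of Theorem 1(a).* Suppose that an optimal encoder has $\omega(T)=0$. Almost all its posteriors are then absolutely continuous. By Lemma 4 there is an $L$ with $\mu_T(|x|\le L)\ge1/2$ almost surely. It follows that

$$
r_{\mu_T}(y)\ge\tfrac12\min_{|x|\le L}k(x,y),
$$

so $a(\mu_T)$ is bounded below by a positive constant. Lemma 5 gives $\mu_T\le P_X/2$ outside a fixed ball. This is impossible because $\mathbb E\mu_T=P_X$.

For the statement about sequences, we use the compactness established in Appendix A. Every limit point of the laws of $\mu_{T_j}$ is optimal, so it has infinite Shannon information. The functional $I(T;X)=\mathbb E\,\mathrm{KL}(\mu_T\|P_X)$ is lower semicontinuous in this law, and therefore $I(T_j;X)\to\infty$. ∎

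### C. Storage of outliers

*Proof of Theorem 2.* For $g(u)=u^q$, a Gaussian integral gives $w(x)=w(0)e^{-U(x)}$. Since $b=(1-q)g$, concavity yields

$$
a(\mu)\ge c\int e^{-U}\,d\mu.\tag{15}
$$

We must show that the event $\{p_T(X)<\infty,\ U(X)>L\}$ has probability $o(P_L)$, where $P_L=\mathbb P[U(X)>L]$. We divide it into two parts.

On the part where $a(\mu_T)\ge2\beta w(X)$, Eq (14) gives $p_T(X)\le Ca(\mu_T)^{-1/(1-q)}$. This part has probability at most

$$
P_L\ \mathbb E\min\{Ca(\mu_T)^{-1/(1-q)},\ M_T(L)\},
$$

where $M_t(L)$ is the $P_X$-essential supremum of $p_t$ on $\{U>L\}$. Lemma 5, applied to the single posterior $\mu_t$, shows that $M_t(L)\to0$. By Eq (15) and Jensen's inequality,

$$
\mathbb E\,a(\mu_T)^{-1/(1-q)}\le C\,\mathbb E\,e^{U(X)/(1-q)}<\infty,
$$

because $U(x)/(1-q)\le|\rho x|^2/2$. Dominated convergence shows that this part has probability $o(P_L)$.

On the remaining part, Eq (15) places $T$ in the set

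$$
\mathcal T_L=\Big\{t:\int e^{-U}d\mu_t\le Ce^{-L}\Big\}.
$$

For $t\in\mathcal T_L$, Markov's inequality gives $\mu_t(U\le L-d)\le Ce^{-d}$ for every $d$. We use this bound twice.

First, a fixed large $d$ gives $\mu_t(U>L-d)\ge1/2$. Thus $\mathbb P[T\in\mathcal T_L]\le2P_{L-d}\le CP_L$. The last inequality follows by conditioning on all but one coordinate, since $\mathbb P[X_1^2>z-d']/\mathbb P[X_1^2>z]$ is bounded in $z$ for fixed $d'$.

Second, $d=L/2$ and Lemma 4 show that the total absolutely continuous mass of $\mu_t$ is at most $Ce^{-L/2}+\epsilon(c\sqrt L)$. The remaining part therefore has probability at most

$$
CP_L\,[e^{-L/2}+\epsilon(c\sqrt L)]=o(P_L).\qquad∎
$$

## VI. Absence of Condensation in Low Dimensions

We return to a bounded divergence and a Gaussian or smooth source. Fix an optimal encoder, and write $\pi=P_{TX}$ and $V_t=V_{\mu_t}$ [Eq (13)]. Let

$$
E_L=\Big\{(t,x):\ |x|^2\le L,\ \int|x'|^2d\mu_t(x')\le L\Big\}.
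$$

Appendix D establishes two facts. First, if $\mu_t$ has second moment at most $L$, then $V_t$, its gradient and its Hessian are bounded in norm by $K=e^{C(1+L)}$ on $\{|x|^2\le L\}$ (within $\mathcal X$ for a smooth source). Second, exchanging the inputs of two outputs cannot improve the encoder. For $\pi\otimes\pi$-almost every pair $(t,x),(t',x')$,

$$
s(p_t(x'))+s(p_{t'}(x))\le s(p_t(x))+s(p_{t'}(x'))+\Delta,\tag{16}
$$

where $\Delta=V_t(x')+V_{t'}(x)-V_t(x)-V_{t'}(x')$.

On $E_L$ we introduce the variables

$$
\zeta=Kx-\nabla V_t(x),\qquad z=(\zeta+x)/2.
$$

For two points of $E_L$, Taylor's theorem gives

$$
\Delta\le(\zeta-\zeta')\cdot(x-x')\le|z-z'|^2.
$$

Let $N\in(0,\infty]$, and let $\nu_{L,N}$ be the $\pi$-probability of $E_L\cap\{p\ge N\}$. For almost every pair of points in this set, Eq (16) implies

$$
s(p_t(x'))\le2s(N)+|z-z'|^2.\tag{17}
$$

Take $u\ge1$ with $s(u)\ge4s(N)$. By Eq (17), $|z-z'|^2<s(u)/2$ forces $p_t(x')>u$.

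The variable $z$ lies in a ball of radius $e^{C(1+L)}$ in $\mathbb R^n$. We can partition this ball into at most $e^{C(1+L)}s(u)^{-n/2}$ cells of diameter less than $\sqrt{s(u)/2}$. Under $\pi\otimes\pi$ the pair $(t,x')$ has law $P_T\otimes P_X$. Applying the Cauchy–Schwarz inequality to the masses of the cells, we find

$$
(P_T\otimes P_X)(p>u)\ge e^{-C(1+L)}\,\nu_{L,N}^2\,s(u)^{n/2}.
$$

The integral of the left side over $u$ is at most one. Hence

$$
\nu_{L,N}^2\int_{\{u\ge1:\ s(u)\ge4s(N)\}}s(u)^{n/2}\,du\le e^{C(1+L)}.\tag{18}
$$

*Proof of Theorems 3(a) and 1(b).* If $\mathcal J=\infty$, then Eq (18) with $N=\infty$ gives $\nu_{L,\infty}=0$ for every $L$. The sets $E_L$ exhaust $\pi$, so $\pi$ has no singular part. For regular $f$, the condition $\mathcal J=\infty$ is equivalent to $n\le2/\alpha$.

Now let $\alpha n<2$. For large $N$ the integral in Eq (18) is at least $cN^{1-\alpha n/2}$. Choose $N=e^\tau$ and $L=\epsilon\tau$ with a small fixed $\epsilon>0$. We obtain

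$$
\pi(\ln p\ge\tau)\le Ce^{-c\tau}+\pi(E_{\epsilon\tau}^c).
$$

The last term has integral at most $2\,\mathbb E|X|^2/\epsilon$ over $\tau>0$. Thus $I(T;X)=\int\ln p\,d\pi<\infty$. ∎

Eq (16) also determines the form of the continuous part. Suppose that $s(0)=\infty$, as in both of our examples. Then Eq (16) forces $p>0$ almost everywhere, so it holds almost everywhere for $(P_T\otimes P_X)^{\otimes2}$. Interchanging $x$ and $x'$ reverses the inequality, which is therefore an equality. By Fubini's theorem there are functions $\phi$ and $\psi$ with

$$
s(p_t(x))=\mathcal E_t(x)\equiv V_t(x)+\phi(x)+\psi(t)
$$

almost everywhere for $P_T\otimes P_X$. For Jensen–Shannon information this is the Bose–Einstein distribution,

$$
p_t(x)=\frac1{e^{2\mathcal E_t(x)}-1}.\tag{19}
$$

## VII. Discussion & Conclusion

Eq (19) suggests a physical reading of the integral test. Near a quadratic zero of the energy, the continuous part of a posterior has density $s^{-1}(|x|^2)$. This density is locally integrable exactly when $\mathcal J<\infty$. The continuous part can then hold only a limited mass, and the excess forms an atom. For Gaussian variables and regular $f$, the tails make this mechanism operate at every budget. The input $x$ is much more atypical than the output $\rho x$ it produces, so the compression penalty saturates well before the relevance reward does.

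Our results limit the use of generalized IB problems as surrogates. The example of Ref [8] has six informative modes. Its linear solutions are close to Shannon optimal, yet for $0<q<2/3$ every nontrivial global minimizer of the same loss has $I(T;X)=\infty$. For these orders, the agreement with the Shannon frontier does not survive lifting the restriction to linear encoders. By Theorem 1(a), the Shannon cost diverges along any sequence of feasible encoders that approaches the optimum.

The critical dimensions are small. For Gaussian variables, Jensen–Shannon encoders memorize with three or more informative modes, and Hellinger encoders ($q=1/2$) with five or more. In the classification example of Section II B, optimal Jensen–Shannon encoders transmit the exact class probabilities at large budgets when there are four or more labels. They never do so with two or three.

We have characterized the structure of the optimizers but have not computed $F(R)$ in closed form. At the critical dimension $n=2/\alpha$ we prove absolute continuity, and we leave open whether the Shannon information is finite. Our results also do not bound how quickly the Shannon cost grows with optimization accuracy, which matters for learners that stop short of the optimum.

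## Appendix A: Existence and stability

We identify an encoder with the law of $\mu_T$. The set of laws with mean $P_X$ is tight and closed, hence weakly compact.

Both $S_X$ and $S_Y$ take values in $[0,g(1)]$. The functional $S_X$ is upper semicontinuous because $f$-divergences are lower semicontinuous under weak convergence [16, Thm 2.34]. If $\mu_j\to\mu$ weakly, then $r_{\mu_j}\to r_\mu$ pointwise, and in $L^1(P_Y)$ by Scheffé's lemma. Since $|g(u)-g(v)|\le g(|u-v|)$, Jensen's inequality shows that $S_Y$ is continuous.

It follows that $F(R)$ is attained, and that limit points of feasible maximizing sequences are optimal. Mixing encoders shows that $F$ is concave, with $F(0)=0$.

We next bound the slope of $F$. The probability measure $k(x,y)\,dP_X(x)$ is equivalent to $P_X$. Jensen's inequality therefore gives $S_Y(\mu)\ge S_X(\mu)$, with equality only for $\mu=P_X$. Thus $F(R)<R$ for $R>0$.

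Similarly, $S_Y(\mu)\ge\int S_Y(\delta_x)\,d\mu(x)$, with equality only for point masses, because distinct inputs have distinct kernels. An encoder whose posteriors are all point masses has $\Omega(T;X)=g(1)$. Thus $F(R)<F(g(1))$ for $R<g(1)$.

At a nontrivial budget, $F$ consequently has a supporting line with slope $1/\beta\in(0,1)$. Every encoder satisfies

$$
\Omega(T;Y)\le F(R)+[\Omega(T;X)-R]/\beta.
$$

An optimal encoder must have $\Omega(T;X)=R$ and attain equality, so it maximizes $\mathbb EH(\mu_T)$.

Finally, consider the pairs $(\mu,\Pi)$ in which $\Pi$ is a law with mean $\mu$ and $\int H\,d\Pi>H(\mu)$. They form a Borel subset of a product of Polish spaces. By the Jankov–von Neumann theorem [17, Thm 18.1], such a set has a universally measurable selection over its projection. If unstable posteriors had positive probability, replacing them by the selected laws would preserve the mean and increase $\mathbb EH$. This proves Lemma 1.

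## Appendix B: Relevance gained by splitting

For fixed $y$, the random variable $r_{\mu_Z}(y)$ has mean $r_\mu(y)$ and variance $m^2\operatorname{Var}k(Z,y)$. It lies in the interval

$$
\mathcal I_y=\big[m_0\inf\nolimits_{x\in Q}k(x,y),\ \sup\nolimits_xk(x,y)\big].
$$

Since $g''=-f''$, Taylor's theorem gives

$$
S_Y(\mu)-\mathbb ES_Y(\mu_Z)\ge\frac{m^2}4\int\Big(\inf_{\mathcal I_y}f''\Big)\,\mathbb E[k(Z,y)-k(Z',y)]^2\,dP_Y(y),\tag{B1}
$$

where $Z'$ is an independent copy of $Z$. For a smooth source, all the intervals lie in one compact subset of $(0,\infty)$. Eq (11) then follows from Eq (6).

For a Gaussian source, let $x_0$ be the center of $Q$, and restrict the integral to $W=\{|y-\rho x_0|\le1\}$. Write $\varphi$ and $\gamma$ for the densities of $N(0,\Lambda)$ and $N(0,I_n)$, so that $k(x,y)=\varphi(y-\rho x)/\gamma(y)$. For $x,x'\in Q$,

$$
\int_W[\varphi(y-\rho x)-\varphi(y-\rho x')]^2\,dy\ge c_Q|x-x'|^2,\tag{B2}
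$$

where $c_Q>0$ depends on $Q$ only through its radius. To see this, note that both densities are bounded below on $W$. Their difference is therefore at least a constant times the difference of their logarithms, in absolute value. The latter is affine in $y$ with gradient $\Lambda^{-1}\rho(x-x')$.

Combining Eqs (B1) and (B2) gives Eq (11) with

$$
\kappa=\frac{c_Q}2\,\inf_{y\in W}\frac{\inf_{\mathcal I_y}f''}{\gamma(y)}>0.
$$

If $f$ is regular, then $f''$ is decreasing, and Eq (5) gives $\inf_{\mathcal I_y}f''\ge c\,e^{-(1+\alpha)|y|^2/2}$. This yields the stated value of $\kappa$ for unit balls.

## Appendix C: First order condition

Let $B$ be a Borel set and let $0<\eta\le1/2$. We decompose

$$
\mu=(1-\eta\mu(B))\,\mu_\eta+\eta\int_B\delta_x\,d\mu(x),\qquad\mu_\eta=\frac{\mu-\eta\mu|_B}{1-\eta\mu(B)}.
$$

Since $H(\delta_x)=-\beta w(x)$, stability implies

$$
(1-\eta\mu(B))H(\mu_\eta)-\eta\beta\int_Bw\,d\mu\le H(\mu).
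$$

We differentiate at $\eta=0$. The densities associated with $\mu_\eta$ stay within a factor of two of $p$ and $r_\mu$. The bound $us(u)\le g(u)$ therefore justifies differentiation under the integrals. The result is

$$
\mu(B)\Big[\beta\int b(r_\mu)\,dP_Y-\int b(p)\,dP_X\Big]+\int_B[V_\mu-s(p)-\beta w]\,d\mu\le0.
$$

Because $b$ is increasing and concave, Jensen's inequality gives $\int b(r_\mu)\,dP_Y\ge\int b(p)\,dP_X$. The first bracket is thus at least $a(\mu)$. As $B$ is arbitrary, Eq (14) follows.

## Appendix D: Smoothness of the potential and the exchange inequality

For a smooth source, $r_\mu$ is bounded above and away from zero. The bounds on $V_\mu$ then follow from those on $k$.

For a Gaussian source, suppose that $\mu$ has second moment at most $L$. Jensen's inequality gives

$$
-\ln r_\mu(y)\le-\int\ln k(x',y)\,d\mu(x')\le\sum_i\frac{1-\lambda_i}{2\lambda_i}y_i^2+C\sqrt L\,|y|+CL.
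$$

We also have $s(u)\le g(u)/u\le g(1)(1+1/u)$. For $|x|^2\le L$, the density $\varphi(y-\rho x)$ and its first two derivatives in $x$ are bounded by

$$
C(1+L+|y|^2)\exp\Big[-\sum_i\frac{y_i^2}{2\lambda_i}+C\sqrt L\,|y|\Big].
$$

Multiplying by $s(r_\mu(y))$ leaves the quadratic term $-|y|^2/2$ in the exponent. Integration over $y$ gives the bound $e^{C(1+L)}$ on $V_\mu$ and its first two derivatives.

To prove Eq (16), let $\mathcal S\subset E_L\times E_L$ be the set of pairs that violate it. This set is symmetric. Under the restriction of $\pi\otimes\pi$ to $\mathcal S$, let $\pi^-$ and $\pi^+$ be the distributions of $(t,x)$ and $(t,x')$, respectively. They have equal marginals, with $\pi^-\le\pi$ and $\pi^+\le P_T\otimes P_X$. Hence

$$
\pi_\eta=\pi+\eta(\pi^+-\pi^-),\qquad0\le\eta\le1,
$$

is the joint law of another encoder.

By concavity of $g$, passing from $\pi$ to $\pi_\eta$ increases $\beta\,\mathbb ES_Y$ by at most $\eta\int V\,d(\pi^+-\pi^-)$. The density of the absolutely continuous part of $\pi_\eta$ is affine in $\eta$. The difference quotients of $g$ along this path therefore increase as $\eta\downarrow0$. By monotone convergence, the right derivative of $\mathbb ES_X$ at zero is $\int s(p)\,d(\pi^+-\pi^-)$. Its negative part is finite because $\int s(p)\,d\pi\le g(1)$.

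Optimality now gives

$$
\int[s(p)-V]\,d\pi^+\le\int[s(p)-V]\,d\pi^-.
$$

If $\mathcal S$ had positive measure, integrating the violated inequality over $\mathcal S$ would give the strict reverse. Thus $\mathcal S$ is null for every $L$, which proves Eq (16).
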